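# Solomonoff Induction Learns Noisy Labels from I.I.D. Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff's predictor can be used as a classifier: write the examples as one string $x_1y_1x_2y_2\cdots$ and read off its forecasts of the labels. Lattimore, Hutter and Gavane (2011) asked whether this works when the labels are noisy and the inputs have no computable model. We settle the question for i.i.d. examples, with performance averaged over sample sizes.

For every universal prior and every distribution with $\ell$-bit inputs, the expected log-loss regret on $n$ labels against any computable learner is $\widetilde O(\sqrt{n\ell})$, plus twice the learner's description length. The standard argument gives a bound exponential in $\ell$. Our bound is tight up to a logarithm for $\ell\le n\le \ell^{3-\epsilon}$, even when the labels are independent of the inputs.

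We also show that the average error converges to the Bayes error for every distribution on finite strings. The same holds for real inputs if the $t$-th input is written with an unbounded but $o(t)$ number of digits. It fails with a linear number of digits.

## 1 Introduction

We study supervised classification by Solomonoff induction. The universal prior $M$ is a model of arbitrary bit strings, so it applies to labeled examples without modification. One concatenates the past examples and the new input, and forecasts the label by the conditional probability under $M$. If the joint distribution has a short program, these forecasts quickly become accurate (Solomonoff, 1964, 1978).

In classification, however, often only the labeling rule is simple. The inputs may come from a distribution with no short description, or with no computable description at all. Hutter (2005, 2009) asked whether $M$ still finds the rule. Lattimore, Hutter and Gavane (2011) proved that it does, after normalization, when the rule is deterministic. The noisy case is the first of their open questions, and Wyeth and Hutter (2025) list it again.

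For i.i.d. inputs of $\ell$ bits, the standard argument compares $M$ with a model that learns the whole joint distribution. The resulting regret bound, $O(2^\ell\log n)$, says nothing at sample sizes below $2^\ell$. We show that $M$ does not need to learn the inputs first. For every distribution, every computable learner $q$, and every $n\ge \ell$,

$$
\mathbb E\sum_{t\le n}\Big(\text{log-loss of } M \text{ on } y_t-\text{log-loss of } q \text{ on } y_t\Big)\ \le\ 2K(q)+O\Big(\sqrt{n\ell\log(2n/\ell)}\Big), \tag{1}
$$

where $K(q)$ is the description length of $q$. A computable noisy rule is therefore learned to any fixed average accuracy from $O(\ell+K(q))$ examples.

The square root is necessary. For every universal prior and $\ell\le n\le\ell^{3-\epsilon}$, some input distribution forces $\Omega(\sqrt{n\ell/\log\ell})$ excess mistakes, although the labels are independent tosses of one biased coin.

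The same methods determine when $M$ is universally consistent on average. It is consistent for inputs of arbitrary finite length, even if their entropy is infinite. For real inputs it is consistent when the precision grows sublinearly in the number of examples, and it is not consistent when the precision grows linearly.

**Proof Overview.** We would like to compare $M$ with the model that uses $M$ on the inputs and $q$ on the labels. This model divides by a value of $M$ in every round. Such ratios need not be approximable from below, so universality does not apply to it. Instead we divide only once per $T$ rounds, using the following *frozen predictor*.

- At the start of a block of $T$ rounds, with history $z$, obtain $M(z)$ to within a factor $1+1/T$.
- Form the forecast $M(x\mid z)$ for the next input, and the forecast $q(y\mid z,x)$ for its label.
- Use this pair, without updating, on all $T$ examples of the block.

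Each example in the block is a fresh test point. So the frozen predictor has the same expected input loss on each of them as $M$ has on the first. After averaging over the positions of the block boundaries, the cost of not updating telescopes to $O(T\ell)$. Our main lemma shows that obtaining $M(z)$ costs $O(\log T)$ bits per block. Balancing $T\ell$ against $(n/T)\log T$ gives (1).

For the lower bound, we construct a bit sequence that misleads $M$ about the labels at a constant rate, provided its bits are revealed one at a time. Independent samples can reveal a sequence in this way. We secret-share each bit with its own threshold, and let every input carry a random set of shares.

**Remarks on Conditional Mixtures.** A mixture over learners that ignores the likelihood of the inputs has regret $K(q)+O(1)$. It has to be told which bits are labels. Solomonoff's predictor models the entire stream, as a next-token predictor does. Our bounds measure what this costs on i.i.d. data.

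**Limitations.** The upper bounds hold in expectation and on average over the rounds. They do not control each individual sample size. The upper and lower bounds differ by a logarithmic factor, and we do not determine the regret for $n\gg\ell^3$. The constants depend on the universal prior.

**Related Works.** The closest earlier result is the convergence theorem of Lattimore, Hutter and Gavane (2011), which allows arbitrary inputs but no noise. Bauwens and Kuznetsov (2026) have recently returned to selected bits and online classification. Kusum (2026) proves guarantees on selected positions for a different predictor, defined with a reflective oracle. Bauwens (2014) showed that online prediction of the odd and even bits separately can cost much more than describing them jointly, which is the obstacle described above. We know of no earlier regret bound for $M$ on noisy labels that is uniform over input distributions, sublinear in $n$, and subexponential in $\ell$.

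Chernov, Hutter and Schmidhuber (2007) bound the loss of $M$ on a single future segment. Our main lemma is a bound of that kind for many segments at once, in which the competitor is paid for only once. The telescoping step resembles correlation rounding (Raghavendra and Tan, 2012). The lower bound uses the secret sharing of Shamir (1979), together with a game in which unspent mass serves as a threat, a device used by Andreev and Kumok (2016).

Universal consistency of classification rules goes back to Stone (1977). For $M$ on a finite alphabet, consistency on average follows from the existence of universal codes. That argument is unavailable on countable alphabets, where no universal code exists (Györfi, Páli and van der Meulen, 1994).

## 2 Formal Statements

### 2.1 Definitions

Logarithms are base 2, $a^+=\max(a,0)$, $\Lambda$ is the empty string, and $\preceq$ is the prefix order. A *semimeasure* is a function $\nu:\{0,1\}^*\to[0,1]$ with $\nu(z)\ge\nu(z0)+\nu(z1)$. A function is *lower semicomputable* (l.s.c.) if some program approximates it from below. The prefix complexity $K(\cdot)$ of such a function refers to the shortest such program.

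Throughout, $M$ is any *universal* l.s.c. semimeasure, meaning that every l.s.c. semimeasure is at most a constant multiple of $M$. Write $M(w\mid z)=M(zw)/M(z)$. Constants in $O(\cdot)$ depend only on $M$ unless stated otherwise.

The examples $(X_t,Y_t)$ are i.i.d. from an arbitrary distribution $\mathcal D$ on $\{0,1\}^\infty\times\{0,1\}$. A *schedule* $\ell_\bullet$ is a computable nondecreasing sequence of positive integers. In round $t$ the predictor sees $x_t$, the first $\ell_t$ bits of $X_t$. The history is $H_t=x_1Y_1\cdots x_tY_t$. A constant schedule describes $\ell$-bit inputs. An unbounded schedule describes real inputs, with digits interleaved if there are several coordinates.

The *Solomonoff classifier* predicts a label $\hat Y_t$ maximizing $M(y\mid H_{t-1}x_t)$. It is *consistent on average* if $\frac1n\sum_{t\le n}\Pr[\hat Y_t\ne Y_t]$ converges to the Bayes error of $\mathcal D$.

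A *learner* is a nonnegative l.s.c. function $q(y\mid h,x)$ of a history, an input and a label, with $q(0\mid h,x)+q(1\mid h,x)\le1$. This includes every computable learning algorithm that outputs probabilities. The *regret* against $q$ is

$$
R_n(q)=\mathbb E\sum_{t=1}^n\log\frac{q(Y_t\mid H_{t-1},x_t)}{M(Y_t\mid H_{t-1}x_t)} .
$$

Let $\bar R_n(q)$ be the same quantity when the two label probabilities of $M$ are normalized to sum to one. Then $\bar R_n\le R_n$. We bound $R_n$ from above and $\bar R_n$ from below, so both bounds hold under both conventions.

### 2.2 Statements

The main lemma concerns individual strings. It says that a competitor who is told the value of $M$ at the start of each block gains little over $M$, even if we count only the blocks that it wins.

**Lemma 1 (Block Comparison).** Let $T,m\ge1$ be integers and put $r=1+1/T$. Let $k(z)\ge0$ be the integer with $r^{-k(z)-1}<M(z)\le r^{-k(z)}$. Let $\mathcal W_0,\dots,\mathcal W_m$ be decidable prefix-free sets. Let $Q_j(w\mid z,k)$ be nonnegative and l.s.c., with $\sum_{w\in\mathcal W_j}Q_j(w\mid z,k)\le1$ for all $1\le j\le m$ and all $z,k$. Let $K_0$ be the joint prefix complexity of $T$, $m$, the $\mathcal W_j$ and the $Q_j$.

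For any $w_j\in\mathcal W_j$, put $z_j=w_0\cdots w_j$ and

$$
D_j=\log\frac{Q_j\big(w_j\mid z_{j-1},k(z_{j-1})\big)}{M(w_j\mid z_{j-1})}.
$$

Then

$$
\sum_{j=1}^m D_j^+\ \le\ 2m\log(16T)+2K_0+O(1).
$$

Applying the lemma to the frozen predictor gives the regret bound.

**Theorem 1 (Regret).** For every distribution $\mathcal D$, schedule $\ell_\bullet$, learner $q$, and $n\ge\ell_n$,

$$
R_n(q)\ \le\ 2K(q,\ell_\bullet)+O\Big(\sqrt{n\,\ell_n\log(2n/\ell_n)}\Big).
$$

**Remark 1.** For a constant schedule, $K(q,\ell_\bullet)\le K(q)+O(\log 2\ell)$, which gives (1). If $q$ is the true law of the label given the input, Fact 2 in the appendix bounds the average excess classification error by $\sqrt{2R_n(q)/n}$.

**Theorem 2 (Lower Bound).** There is $c>0$, depending only on $M$, with the following property. For every $\epsilon>0$, all sufficiently large $\ell$, and all $\ell\le n\le\ell^{3-\epsilon}$, there is a distribution with $\ell$-bit inputs and an independent Bernoulli$(1/4)$ label such that

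$$
\sum_{t\le n}\Big(\Pr[\hat Y_t\ne Y_t]-\tfrac14\Big)\ \ge\ c\sqrt{\frac{n\ell}{\log\ell}}
\qquad\text{and}\qquad
\bar R_n(q_0)\ \ge\ c\sqrt{\frac{n\ell}{\log\ell}} .
$$

Here $q_0$ is the learner that always gives probability $1/4$ to label 1 and $3/4$ to label 0.

The last theorem makes no computability assumption on either the inputs or the labels.

**Theorem 3 (Universal Consistency).**

(a) Suppose that the inputs belong to a decidable prefix-free set of finite strings and are written out in full. Then the Solomonoff classifier is consistent on average for every distribution.

(b) For real inputs, if $\ell_t\to\infty$ and $\ell_t/t\to0$, it is consistent on average for every distribution.

(c) If $\ell_t=\lceil\kappa t\rceil$ for a rational $\kappa>0$, there is a distribution on which the limit inferior of its average error exceeds the Bayes error.

All proofs are in Appendix A.

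## 3 Conclusions

On i.i.d. examples, Solomonoff induction learns a simple noisy rule without first learning the input distribution. The number of examples it needs for fixed average accuracy is at most linear in the input length and the description length of the rule. Modeling the inputs does have a cost, of about $\sqrt{n\ell}$ bits of regret in the worst case.

Our lower bound stops near $n=\ell^3$, where sampling noise begins to change the order in which the shared secrets are revealed. *How does the regret grow between $n=\ell^3$ and $n=2^\ell$?*

## A Proofs

We use two well-known facts.

**Fact 1.** Let $f\ge0$ be an l.s.c. function on strings.

(a) Let $b\ge0$ be an l.s.c. real. From programs for $f$ and $b$ one can compute a program for an l.s.c. function $[f]_b$ with $0\le[f]_b\le f$ and $\sum[f]_b\le b$. If $\sum f<b$, then $[f]_b=f$. When $b$ is a given rational, $\sum f\le b$ suffices for this equality.

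(b) If $\sum f\le1$, then $M(z)\ge2^{-K(f)-O(1)}f(z)$ for all $z$.

*Proof.* For (a), take finitely supported rational approximations $f_s\uparrow f$ with $f_0=0$, and nonnegative rationals $b_s\uparrow b$. Take $b_s=b$ if $b$ is a given rational. Let $[f]_b$ be the supremum of those $f_s$ for which $\sum f_s\le b_s$.

For (b), let $f_p$ be the function enumerated by the prefix program $p$. Then $z\mapsto\sum_p2^{-|p|}\sum_{z'\succeq z}[f_p]_1(z')$ is an l.s.c. semimeasure, so $M$ dominates it. ∎

**Fact 2.** Suppose a Bernoulli$(\eta)$ label is predicted by thresholding a forecast $\hat\eta$ at $1/2$. The excess error is at most $2|\eta-\hat\eta|$. By Pinsker's inequality, this is at most $\sqrt{2\,\mathrm{KL}(\eta\|\hat\eta)}$.

### A.1 Proof of Lemma 1

We construct l.s.c. functions $F_m,F_{m-1},\dots,F_0$ on the set $\mathcal W_0\cdots\mathcal W_m$ with two properties. The first is

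$$
\sum_{\omega\succeq z}F_j(\omega)\le M(z)\qquad\text{for all } z\in\mathcal W_0\cdots\mathcal W_j. \tag{2}
$$

The second is that for every $\omega=w_0\cdots w_m$, with $D_j$ computed from $\omega$,

$$
F_{j-1}(\omega)\ \ge\ \frac{2^{D_j^+/2}}{16T}\,F_j(\omega). \tag{3}
$$

Start with $F_m=M$, and suppose $F_j$ has been constructed. For $z\in\mathcal W_0\cdots\mathcal W_{j-1}$ and $w\in\mathcal W_j$, define

$$
A(z,w)=\sum_{k\ge0:\ r^{-k-1}<M(z)}\big(r^{-k-1}-r^{-k-2}\big)\,Q_j(w\mid z,k).
$$

The condition on $k$ is computably enumerable, so $A$ is l.s.c. The condition holds exactly when $k\ge k(z)$. The weights therefore sum to $r^{-k(z)-1}<M(z)$. The weight of $k=k(z)$ is $r^{-k(z)}/(r^2T)\ge M(z)/(4T)$. Hence

$$
\sum_wA(z,w)\le M(z),\qquad 4T\,A(z,w)\ge M(z)\,Q_j(w\mid z,k(z)). \tag{4}
$$

For each integer $i\ge1$, define $F^{(i)}$ separately on the extensions of each $zw$. There it is the result of applying Fact 1(a) to $4^iF_j$, restricted to those extensions, with budget $4TA(z,w)$. Put

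$$
F_{j-1}=\frac12F_j+\frac1{4T}\sum_{i\ge1}2^{-i-1}F^{(i)} .
$$

The sum of $F_{j-1}$ over the extensions of $z$ is at most $\frac12\sum_wM(zw)+\frac12\sum_wA(z,w)$. This is at most $M(z)$, by (4) and because $\mathcal W_j$ is prefix-free. So (2) holds for $F_{j-1}$.

If $D_j\le2$, then (3) follows from $F_{j-1}\ge F_j/2$. Otherwise take $i=\lceil D_j/2\rceil-1\ge1$, so that $D_j-2\le2i<D_j$. By (2) and (4),

$$
\sum_{\omega'\succeq z_j}4^iF_j(\omega')\le4^iM(z_j)<2^{D_j}M(z_j)\le4TA(z_{j-1},w_j).
$$

The budget is not reached, so $F^{(i)}(\omega)=4^iF_j(\omega)$. Thus $F_{j-1}(\omega)\ge2^iF_j(\omega)/(8T)$, which gives (3).

Finally, $\sum F_0\le1$ by (2). The construction is effective, so $K(F_0)\le K_0+O(1)$. Fact 1(b) and (3) give

$$
M(\omega)\ \ge\ 2^{-K_0-O(1)}\,M(\omega)\prod_{j=1}^m\frac{2^{D_j^+/2}}{16T}.
$$

Cancel $M(\omega)>0$ and take logarithms. ∎

### A.2 Proof of Theorem 1

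Write $\ell=\ell_n$, and redefine $\ell_t=\ell$ for $t>n$. This does not change $R_n(q)$. Define the expected losses

$$
\begin{aligned}
I_t&=\mathbb E[-\log M(x_t\mid H_{t-1})],\\
J_t&=\mathbb E[-\log M(Y_t\mid H_{t-1}x_t)],\\
J^q_t&=\mathbb E[-\log q(Y_t\mid H_{t-1},x_t)].
\end{aligned}
$$

The first two are finite and nonnegative. We may assume that $J_t^q<\infty$ for $t\le n$, since otherwise there is nothing to prove. Put $e_t=I_t+J_t-\ell_t$. Fix an integer $1\le T\le3n$, and let $r=1+1/T$.

*The frozen predictor.* Consider the block of rounds $s,\dots,s+T-1$. For a preceding history $z$ and an integer $k\ge0$, let $\pi(\cdot\mid z,k)$ be the result of applying Fact 1(a), with budget 1, to the function $x\mapsto r^kM(zx)$ on $\{0,1\}^{\ell_s}$. When $k=k(z)$ we have $1/r<r^kM(z)\le1$. So the function is unchanged, and $\pi(x\mid z,k(z))\ge M(x\mid z)/r$.

Let $x_t'$ denote the first $\ell_s$ bits of $x_t$. For the block $w=x_sy_s\cdots x_{s+T-1}y_{s+T-1}$, set

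$$
Q(w\mid z,k)=\prod_{t=s}^{s+T-1}\pi(x'_t\mid z,k)\ 2^{-(\ell_t-\ell_s)}\ q(y_t\mid z,x'_t).
$$

This function is l.s.c. and sums to at most 1 over $w$. Let $D(s)$ be the log-ratio of Lemma 1 for this block, evaluated on the random data.

*One block.* For each $t$ in the block, $(H_{s-1},x_t',Y_t)$ has the same law as $(H_{s-1},x_s,Y_s)$. Since $T\log r<2$,

$$
\mathbb E[-\log Q]\ \le\ T(I_s+J_s^q)+2+\sum_{t=s}^{s+T-1}(\ell_t-\ell_s).
$$

The expected loss of $M$ on the block is $\sum_{t=s}^{s+T-1}(I_t+J_t)$. Subtracting gives

$$
\mathbb E D(s)\ \ge\ T(J_s-J_s^q)-2-\sum_{i=0}^{T-1}(e_s-e_{s+i}). \tag{5}
$$

*All blocks.* The blocks whose starting rounds $s\le n$ lie in one residue class modulo $T$ are consecutive. Apply Lemma 1 to each nonempty class, with $\mathcal W_0$ the set of possible histories before its first block. In each application, $K_0\le K(q,\ell_\bullet)+O(\log2n)$. There are $n$ blocks in total, so

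$$
\sum_{s=1}^nD(s)\ \le\ 2n\log(16T)+T\big(2K(q,\ell_\bullet)+O(\log2n)\big). \tag{6}
$$

*Telescoping.* Since $M$ dominates the uniform measure, $\sum_{t\le i}(I_t+J_t)\le\sum_{t\le i}(\ell_t+1)+O(1)$. Also $e_t\ge-\ell$ for all $t$. Therefore

$$
\sum_{s=1}^n(e_s-e_{s+i})=\sum_{t=1}^ie_t-\sum_{t=n+1}^{n+i}e_t\ \le\ i(\ell+1)+O(1). \tag{7}
$$

Sum (5) over $s\le n$, apply (6) and (7), and divide by $T$:

$$
R_n(q)\ \le\ \frac{2n\log(32T)}T+T\ell+2K(q,\ell_\bullet)+O(\log2n).
$$

Take $T=\big\lceil\sqrt{(n/\ell)\log(2n/\ell)}\big\rceil$, which is at most $3n/\ell$. Then every term except $2K(q,\ell_\bullet)$ is $O\big(\sqrt{n\ell\log(2n/\ell)}\big)$. ∎

### A.3 Proof of Theorem 3(a) and 3(b)

*Part (a).* The possible examples $xy$ form a decidable prefix-free set $\mathcal Z$. Let $P$ be their law and let $Z_t$ be the $t$-th example. Put

$$
M_t(z)=M(z\mid H_{t-1}),\qquad \delta_t=1-\sum_{z\in\mathcal Z}\sqrt{P(z)M_t(z)}\ \in[0,1].
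$$

The classifier maximizes $M_t(xy)$ over $y$. So its excess error given $H_{t-1}$ is at most $\sum_z|P(z)-M_t(z)|$, which is at most $2\sqrt{2\delta_t}$ by Cauchy–Schwarz. It therefore suffices to show that $\frac1n\sum_{t\le n}\mathbb E\delta_t\to0$.

Fix $T$. Choose a finitely supported rational function $0\le Q\le P^T$ on $\mathcal Z^T$ such that $Q\ge P^T/2$ outside a set of $P^T$-probability at most $1/T$. Split the rounds into blocks of length $T$. For block $j$, define

$$
U_j=\prod_{t\in\text{block }j}e^{\delta_t}\sqrt{M_t(Z_t)/P(Z_t)} .
$$

Each factor has conditional expectation $e^{\delta_t}(1-\delta_t)\le1$, so $\mathbb EU_j\le1$. In the notation of Lemma 1, whenever $Q(w_j)\ge P^T(w_j)/2$,

$$
\sum_{t\in\text{block }j}\delta_t=\ln U_j+\frac12\ln\frac{P^T(w_j)}{M(w_j\mid z_{j-1})}\ \le\ U_j+D_j^++1 .
$$

On the remaining event the sum is at most $T$. So its expectation is at most $3+\mathbb ED_j^+$.

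Apply Lemma 1 with $\mathcal W_0=\{\Lambda\}$, $\mathcal W_j=\mathcal Z^T$ and $m=\lceil n/T\rceil$. For fixed $\mathcal Z$, $T$ and $Q$, the complexity $K_0$ grows at most logarithmically in $n$. Hence

$$
\limsup_n\frac1n\sum_{t\le n}\mathbb E\delta_t\ \le\ \frac{3+2\log(16T)}T .
$$

Now let $T\to\infty$.

*Part (b).* Let $h^*$ be the conditional entropy of $Y$ given $X$, and fix $\epsilon>0$. By martingale convergence, the conditional entropy of $Y$ given the first $k$ bits of $X$ tends to $h^*$ as $k\to\infty$. So some positive rational forecast $q$, depending only on the first $k$ input bits, has expected log-loss at most $h^*+\epsilon$. On shorter inputs, which occur in only finitely many rounds, let $q=1/2$.

Since $\ell_n/n\to0$, Theorem 1 gives $\limsup_n R_n(q)/n\le0$. Hence $\limsup_n\frac1n\sum_{t\le n}J_t\le h^*+\epsilon$, for every $\epsilon>0$.

The difference $J_t-h^*$ is at least the expected KL divergence between the law of $Y_t$ given $X_t$ and the normalized forecast of $M$. These divergences therefore tend to zero on average. Fact 2 and Jensen's inequality finish the proof. ∎

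### A.4 Two Lemmas for the Lower Bounds

The first lemma constructs the misleading bit sequence. Informally, $\alpha$ is mass flowing down the binary tree, and $\beta(v)$ is mass staked at $v$ on an event of probability $\gamma$. Mass that continues down the tree covers part of the stake at no cost.

**Lemma 2.** Let $B$ be an l.s.c. semimeasure, and let $a_0>0$ and $\gamma\in(0,1/4]$ be rational. One can effectively construct nonnegative l.s.c. functions $\alpha,\beta$ with $\alpha(\Lambda)=a_0$ such that, writing $\sigma(v)=\alpha(v0)+\alpha(v1)$,

$$
\sigma(v)+\big(\beta(v)-\gamma\sigma(v)\big)^+\le\alpha(v)\qquad\text{for all }v. \tag{8}
$$

If $B(\Lambda)\le a_0/2$, there is also an infinite sequence $v^*$ with the following property. For every $N$, at least $\gamma N/8-2$ prefixes $v$ of $v^*$ with $0<|v|<N$ satisfy $B(v)\le2\beta(v)$.

*Proof.* All values start at zero. The procedure $\mathrm{Play}(v,a,\rho)$ sets

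$$
\alpha(v)=a,\qquad\alpha(v0)=2\gamma a,\qquad\beta(v0)=\gamma a,
$$

and launches $\mathrm{Play}(v00,\gamma a,\rho/2)$. It then enumerates $B$ and acts on the first of the following two events that it observes, if any. Here $\rho'=(1+\gamma/2)\rho$.

1. If $B(v00)>(1-\rho/2)\gamma a$, it raises $\alpha(v0)$ to $a$ and launches $\mathrm{Play}(v01,(1-\gamma)a,\rho')$.
2. If $B(v0)>2\gamma a$, it sets $\alpha(v1)=(1-2\gamma)a$ and launches $\mathrm{Play}(v10,(1-2\gamma)a,\rho')$.

We start with $\mathrm{Play}(\Lambda,a_0,1/2)$ and run all launched procedures in parallel. Values only increase, so $\alpha$ and $\beta$ are l.s.c.

Inequality (8) holds at $v$ and at $v1$, where $\beta=0$ and $\sigma\le\alpha$. At $v0$ there are two cases. If action 1 is taken, then $\sigma(v0)=a=\alpha(v0)$ and the positive part vanishes. Otherwise each term on the left is at most $\gamma a$. At strings not handled by any procedure, both sides are zero.

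Call a procedure *sound* if $B(v)\le(1-\rho)a$. This forces $\rho\le1$. The initial procedure is sound by assumption. We check that every sound procedure launches a sound one.

- If neither event occurs, the procedure at $v00$ is sound. Moreover $B(v0)\le2\beta(v0)$. Call such a step *quiet*.
- If action 1 is taken, then
$$B(v01)\le B(v)-B(v00)<(1-\gamma)a-(1-\gamma/2)\rho a\le(1-\rho')(1-\gamma)a .$$
- If action 2 is taken, then
$$B(v10)\le B(v)-B(v0)<(1-2\gamma)a-\rho a\le(1-\rho')(1-2\gamma)a .$$

Let $v^*$ be the path followed by this chain of sound procedures. If $j$ of its first $i$ steps are quiet, the current value of $\rho$ is $2^{-1-j}(1+\gamma/2)^{i-j}$, and this is at most 1. Since $\log(1+\gamma/2)\ge\gamma/2$, we get $(i-j)\gamma/2\le1+j$, and so $j\ge\gamma i/4-1$. Take $i=\lfloor N/2\rfloor$. Each quiet step gives a prefix $v0$ of length at most $2i-1<N$. ∎

Next we describe how inputs reveal a bit sequence. A *channel with gap $L$* consists of a schedule and two computable functions of finite input sequences $\mathbf x$. The first is a rational weight $\lambda(\mathbf x)\ge0$, and the second is a decoded binary string $d(\mathbf x)$. On the empty sequence their values are $1$ and $\Lambda$. We require the following.

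- **(C1)** If $\lambda(\mathbf x,x)>0$, then $\lambda(\mathbf x)>0$, and $d(\mathbf x,x)$ either equals $d(\mathbf x)$ or extends it by one bit. An extension is called a *release*. In a sequence of positive weight, releases are at least $L$ rounds apart.
- **(C2)** For every $\mathbf x$ and every bit $b$, the sum of $\lambda(\mathbf x,x)$ over the inputs $x$ with $d(\mathbf x,x)\preceq d(\mathbf x)b$ is at most $\lambda(\mathbf x)$.

Random inputs $x_1,\dots,x_n$ *transmit* a finite string $u$ if two conditions hold. First, each sequence $\mathbf x$ of at most $n$ inputs with $\lambda(\mathbf x)>0$ and $d(\mathbf x)\preceq u$ occurs as an initial segment with probability $\lambda(\mathbf x)$. Second, with probability at least $1/2$, the full sequence has positive weight and decodes to $u$.

Call round $t$ *misled* if $M(1\mid H_{t-1}x_t)>1/2$.

**Lemma 3.** Consider a uniformly computable family of channels indexed by pairs $(L,e)$, where channel $(L,e)$ has gap $L$. Suppose that, for each $L$, the sets of first inputs of positive weight are disjoint for different $e$ and have a prefix-free union.

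Then there are $L$ and $c>0$ such that each channel $(L,e)$ has an infinite sequence $v^*$ with the following property. Suppose $x_1,\dots,x_n$ transmit the first $N$ bits of $v^*$, and the labels are i.i.d. Bernoulli$(1/4)$, independent of the inputs. Then the expected number of misled rounds is at least $cN-1$.

*Proof.* Fix a channel with gap $L$, and put $\gamma=4^{-L}$. In this proof a history may end with either an input or a label. Let $p(h)$ be the weight of the inputs in $h$ times the Bernoulli$(1/4)$ probability of its labels. Write $d(h)$ for the string decoded from its inputs.

*Step 1: the opponent in Lemma 2.* Let $B(\Lambda)$ be the sum of $M(x_1)$ over first inputs of positive weight. For $v\ne\Lambda$, let $B(v)$ be the sum of $M(h)$ over histories with $p(h)>0$ and $d(h)=v$ that end with a releasing input.

The histories counted in $B(v0)$ and $B(v1)$ together form a prefix-free set, and each has a prefix counted in $B(v)$. So $B$ is an l.s.c. semimeasure. For a rational $a_0>0$, take $\alpha,\beta,\sigma$ from Lemma 2.

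*Step 2: a semimeasure on histories.* Suppose the latest release in $h$ is in round $\tau$, and $h$ contains $i$ labels from round $\tau$ onward. Put $\xi(h)=4^i$ if these labels are all 1 and $h$ has no input after round $\tau+L-1$. In all other cases, including when there has been no release, put $\xi(h)=0$. With $v=d(h)$, define

$$
\nu(h)=p(h)\Big[\sigma(v)+\xi(h)\big(\beta(v)-\gamma\sigma(v)\big)^+\Big].
$$

The bracket equals $(1-\gamma\xi)\sigma+\xi\max(\gamma\sigma,\beta)$. Since $\gamma\xi\le1$, the function $\nu$ is l.s.c. Also $\nu(\Lambda)\le a_0$.

We check that no step increases the mass.

- When a label is appended, $\frac14\xi(h1)+\frac34\xi(h0)=\xi(h)$, so the mass is preserved.
- When an input is appended in one of the rounds $\tau+1,\dots,\tau+L-1$, there is no release and $\xi$ is unchanged. So (C2) applies directly.
- When an input $x$ is appended in any other round, $\nu(hx)=p(hx)\sigma(v)$ if there is no release. If bit $b$ is released, then $\xi(hx)=1$ and (8) gives $\nu(hx)\le p(hx)\alpha(vb)$. Hence, by (C2),
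$$\sum_x\nu(hx)\le\sum_b\alpha(vb)\sum_{x:\,d(hx)\preceq vb}p(hx)\le p(h)\sigma(v)\le\nu(h).$$

Extend $\nu$ to strings that stop inside an input by summing over the completions of that input.

*Step 3: domination.* Let $\nu_{L,e,i}$ be this function for channel $(L,e)$ and $a_0=2^{1-i}$. Consider

$$
\sum_{L\ge1}\frac1{16L^2}\sum_e\ \sum_{i\ge0:\ B_{L,e}(\Lambda)>2^{-i-1}}\nu_{L,e,i}.
$$

The innermost sum has mass at most $8B_{L,e}(\Lambda)$, and $\sum_eB_{L,e}(\Lambda)\le1$ by assumption. The condition on $i$ is computably enumerable. So the whole expression is an l.s.c. semimeasure. Thus there is $c_0>0$ such that $M\ge c_0L^{-2}\nu_{L,e,i}$ for every included term.

Fix $L$ with $c_0L^{-2}\ge2^{3-L}$. For a given $e$, take the least included $i$. Then $B(\Lambda)\le2^{-i}=a_0/2$, so Lemma 2 supplies $v^*$.

*Step 4: counting misled rounds.* Let $v$ be a prefix of $v^*$ with $0<|v|<N$ and $B(v)\le2\beta(v)$. Let $\mathcal E$ be the set of histories $h$ with $p(h)>0$ and at most $n$ rounds such that

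- the release completing $v$ occurs in some round $\tau$;
- the labels in rounds $\tau,\dots,\tau+L-1$ are all 1, and $h$ ends with the last of them.

This set is prefix-free, and $p(h)$ is the true probability of each $h\in\mathcal E$. With probability at least $1/2$, the inputs have positive weight and release all $N$ bits. In that case these $L$ rounds fit before the next release. The labels are independent of the inputs, so $\sum_{h\in\mathcal E}p(h)\ge\gamma/2$.

For $h\in\mathcal E$, let $\Pi(h)$ be the product of the conditional probabilities that $M$ gives to those $L$ labels. Then $M(h)/\Pi(h)$ is the value of $M$ at the releasing input, times the conditional probabilities of the next $L-1$ inputs. Summing out these inputs from last to first gives

$$
\sum_{h\in\mathcal E}\frac{M(h)}{\Pi(h)}\ \le\ B(v)\ \le\ 2\beta(v).
$$

In particular $\beta(v)>0$. On $\mathcal E$ we have $\xi=1/\gamma$, so $M(h)\ge2^{3-L}p(h)\beta(v)/\gamma$. Therefore

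$$
\sum_{h\in\mathcal E}\frac{p(h)}{\Pi(h)}\le2^{L-2}\gamma .
$$

It follows that the histories in $\mathcal E$ with $\Pi(h)\le2^{-L}$ have total probability at most $\gamma/4$. So with probability at least $\gamma/4$, a history in $\mathcal E$ with $\Pi(h)>2^{-L}$ occurs, and then one of its last $L$ rounds is misled.

Different prefixes $v$ use disjoint sets of rounds. By Lemma 2, the expected number of misled rounds is at least $(\gamma N/8-2)\gamma/4\ge\gamma^2N/32-1$. ∎

### A.5 Proof of Theorem 2

Given $L$ and $\ell\le n\le\ell^3$, put

$$
k=\lceil3\log n\rceil,\quad S=\Big\lfloor\frac{\ell}{2k}\Big\rfloor,\quad W=LS,\quad G=\Big\lfloor\sqrt{\frac n{4W}}\Big\rfloor,\quad N=GS .
$$

Let $\mathbb F$ be the field with $2^k$ elements. Index the bits of a string $u\in\{0,1\}^N$ by pairs $(g,i)\in[G]\times[S]$, in lexicographic order. Bit $(g,i)$ has threshold $\theta_{g,i}=2gW+Li$.

*The inputs.* Independently for each $(g,i)$, draw a uniformly random polynomial $f_{g,i}$ over $\mathbb F$ of degree less than $\theta_{g,i}$, subject to $f_{g,i}(0)=u_{g,i}$.

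Given the polynomials, the inputs are i.i.d. To generate one, draw a group $g\in[G]$ and a point $a\in\mathbb F\setminus\{0\}$ uniformly. Write a self-delimiting code for $(\ell,n)$, followed by

$$
g,\ a,\ f_{g,1}(a),\ \dots,\ f_{g,S}(a),
$$

and pad with zeros to $\ell$ bits. The length before padding is at most $\ell/2+O(\log\ell)$. We keep only the parameters for which it is at most $\ell$, $S\ge2$ and $G\ge1$. For fixed $L$, these conditions hold for all large $\ell$.

*The channel.* Let $C_g(t)$ count the inputs from group $g$ among the first $t$. Call a sequence of at most $n$ inputs *admissible* if

- it has positive probability for some $u$;
- its points $a$ are distinct;
- $|C_g(t)-t/G|\le W/4$ for every $g$ and every round $t$ of the sequence.

Bit $(g,i)$ is released when $C_g$ reaches $\theta_{g,i}$. At that moment interpolation determines $f_{g,i}$, and hence the bit. Before that moment, the observed values of $f_{g,i}$ are uniform and independent, whatever the bit is.

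In an admissible sequence the releases come in order and are well separated. Within a group this holds because consecutive thresholds differ by $L$. A release from group $g$ in round $t$ requires

$$
(2g-\tfrac14)W\le t/G\le(2g+\tfrac54)W .
$$

So releases from different groups are at least $GW/2\ge L$ rounds apart. In such a round, every $g'<g$ has $C_{g'}(t)\ge(2g-\frac12)W>\theta_{g',S}$. Thus all earlier groups have finished.

For admissible $\mathbf x$, let $d(\mathbf x)$ be the string of released bits. Let $\lambda(\mathbf x)$ be the probability of $\mathbf x$, averaged over the polynomials, under any $u\succeq d(\mathbf x)$. By the uniformity just noted, this does not depend on the choice of $u$. For all other sequences put $\lambda=0$.

We have verified (C1). Condition (C2) holds because its terms are probabilities of disjoint extensions of $\mathbf x$ under a single $u$. The initial codes for $e=(\ell,n)$ give the disjointness required in Lemma 3. Fix the $L$ supplied by that lemma. It depends only on $M$.

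*Transmission.* Since $n\ge4G^2W$, an admissible sequence of $n$ inputs has $C_g(n)\ge4GW-W/4\ge\theta_{g,S}$ for every $g$. So it releases all $N$ bits.

Two of the points coincide with probability at most $1/n$. Also $G\ge\frac14\sqrt{n/W}$, so $n/G\le4\sqrt{nW}$. By Bernstein's inequality and a union bound, the condition on the counts fails with probability at most

$$
2Gn\exp\Big(-\frac{W^2/16}{2n/G+W/6}\Big)\ \le\ 2n^2\exp\Big(-\frac{W^{3/2}}{144\sqrt n}\Big).
$$

We have $W=\Omega(\ell/\log\ell)$, so this tends to zero as $\ell\to\infty$, uniformly over $\ell\le n\le\ell^{3-\epsilon}$. Hence the inputs transmit $u$ for all large $\ell$.

*Conclusion.* Let $u$ be the first $N$ bits of $v^*$. By Lemma 3, the expected number of misled rounds is $\Omega(N)$, where

$$
N\ge\tfrac14\sqrt{nS/L}=\Omega\big(\sqrt{n\ell/\log\ell}\big).
$$

Some fixed choice of the polynomials attains at least this expectation. For that choice the examples are i.i.d.

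In a misled round the classifier predicts 1, so its conditional excess error is $1/2$. The conditional regret of the normalized forecast in such a round is at least $\mathrm{KL}(\frac14\|\frac12)>0$. In every other round both quantities are nonnegative. Both inequalities of the theorem follow. ∎

### A.6 Proof of Theorem 3(c)

For each $L$, put $\Delta=\max(L,\lceil1/\kappa\rceil)$. For an infinite bit sequence $v$, let $X(v)$ have the bit $v_j$ in position $\ell_{2j\Delta}$ for each $j\ge1$, and zeros elsewhere. Since $\kappa\Delta\ge1$, the bit $v_j$ first becomes visible in a round belonging to $((2j-1)\Delta,\,2j\Delta]$.

Put $\lambda(\mathbf x)=1$ if $\mathbf x$ consists of the successive truncations of some $X(v)$, and $\lambda(\mathbf x)=0$ otherwise. Let $d(\mathbf x)$ list the visible bits of $v$. This is a channel with gap $L$. There is one channel for each $L$, so Lemma 3 applies and supplies $L$, $c$ and $v^*$.

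Let the input distribution be the point mass at $X(v^*)$, and let the label be Bernoulli$(1/4)$. The first $2N\Delta$ inputs transmit the first $N$ bits of $v^*$. So the expected number of misled rounds among the first $n$ is at least $c\lfloor n/(2\Delta)\rfloor-1$.

Each misled round contributes excess error $1/2$, and no round contributes a negative amount. The limit inferior of the average error is therefore at least $\frac14+\frac{c}{4\Delta}$, while the Bayes error is $\frac14$. ∎
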